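\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[sc]{titlesec}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\DeclareMathOperator{\diag}{diag}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\begin{document}

\title{Condition numbers of block Toeplitz matrices with rational symbols:
a proof without factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bogoya, B\"ottcher, Ferrari, Grudsky, and Serra-Capizzano recently proved a
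dichotomy for rational matrix symbols $A$ that are finite and nonsingular on the
unit circle. The condition numbers of the block Toeplitz matrices $T_n(A)$ stay
bounded as $n\to\infty$ if the Toeplitz operators generated by $A(t)$ and
$A(1/t)$ are both invertible, and they grow at least exponentially otherwise.
Their proof rests on the stability theorem for finite sections and on matrix
Wiener--Hopf factorization. We give a short proof that needs neither. Both
alternatives come from one two-sided estimate for the smallest singular value,
which follows from an elementary Hilbert space inequality. We also allow
$\det A$ to have finitely many zeros on the circle and show that the same
authors' two sufficient conditions for exponential growth in that case follow
from a single dimension count.
\end{abstract}

\section{Introduction}

This paper is concerned with the condition numbers $\kappa(T_n(A))$ of the block
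Toeplitz matrices generated by a rational $N\times N$ matrix function $A$
without poles on the unit circle~$\bT$. The scalar case was studied by Amodio
and Brugnano~\cite{AB} and by B\"ottcher and Grudsky~\cite{BG}. Motivated by
space-time isogeometric methods, Bogoya, B\"ottcher, Ferrari, Grudsky, and
Serra-Capizzano~\cite{BBFGS} took up the block case. Their main theorem
\cite[Theorem~3.1]{BBFGS} assumes that $\det A$ has no zeros on $\bT$. With
$\tilde A(t)=A(1/t)$, it states that $\kappa(T_n(A))$ stays bounded as
$n\to\infty$ if the infinite matrices $T(A)$ and $T(\tilde A)$ are both
invertible, and that $\kappa(T_n(A))\ge c\e^{\alpha n}$ with $c,\alpha>0$ if
they are not.

In~\cite{BBFGS} each alternative depends on a substantial theorem. Boundedness
is taken from the stability theorem for finite sections
\cite[Theorem~VIII.5.3]{GF}. Exponential growth is derived from the
Wiener--Hopf factorization of rational matrix functions~\cite{LS}: a negative
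partial index yields a rapidly decaying vector in the kernel of $T(A)$, this
vector is truncated, and the other cases are reduced to this one by taking
adjoints and reflections. For related work on the small singular values of
$T_n(A)$, see~\cite{Bo,RS}.

Our argument runs as follows. The matrices $T_n(A)$, $T(A)$, and $T(\tilde A)$
are the compressions of one invertible, doubly infinite matrix $L$ to the index
sets
\[
\{0\le j<n\},\qquad \{j\ge0\},\qquad \{j<n\}.
\]
Up to fixed factors, a compression of $L$ is exactly as far from being singular
as the complementary compression of $L^{-1}$. The complement of the first set is
the disjoint union of the complements of the other two, and $L^{-1}$ couples
these two half-lines only through exponentially small entries. This gives the
whole theorem.

The qualitative principle behind the argument is classical: a compression of $L$
is invertible if and only if the complementary compression of $L^{-1}$ is. This
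fact about Schur complements is familiar from the theory of general Wiener--Hopf
operators~\cite{DS}. Under the name of Kozak's formula it is a standard tool for
finite sections, usually applied with an invertible $T(A)$ in the role of $L$;
see~\cite{BS}. Its versions for kernels and for determinants are the nullity
theorem~\cite{Ku} and Jacobi's theorem~\cite{BW}, and for a half-line it gives
the known link between $T(\tilde A)$ and $T(A^{-1})$; cf.~\cite{BEV}. The idea
of reducing a finite section to two weakly coupled half-line problems is also
old; cf.~\cite{Ba,Wi}. What we add is the observation that a quantitative form
of the principle, applied on the whole line, works whether or not $T(A)$ and
$T(\tilde A)$ are invertible, and so proves both alternatives at once.

\section*{Main novelties}

\begin{itemize}
\item We prove \cite[Theorem~3.1]{BBFGS} in full from the basic properties of
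Hilbert space operators and Cauchy's estimates. The stability theorem,
Wiener--Hopf factorization, and Fredholm theory are not used. The proof is
Subsection~\ref{ssec:main}, and it provides explicit bounds.
\item When $\det A\not\equiv0$ is allowed to vanish on $\bT$, we prove one
sufficient condition for exponential growth that involves only the zeros and
poles of $\det A$. It contains \cite[Theorems~3.8, 3.9, and~4.1]{BBFGS}.
\end{itemize}

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} proves the
two theorems, independently of each other. Section~\ref{sec:band} specializes to
band matrices, and Section~\ref{sec:end} records what is left open.

\section{Preliminaries}\label{sec:prelim}

\subsection{The smallest singular value}

For a bounded operator $B$ on a nonzero Hilbert space, put
\[
\nu(B)=\inf_{\|x\|=1}\|Bx\|,\qquad \sigma(B)=\min\{\nu(B),\nu(B^*)\}.
\]
If $B$ is invertible, then $\sigma(B)=1/\|B^{-1}\|$. If not, then $\sigma(B)=0$,
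because $\sigma(B)>0$ makes $B$ injective with closed and dense range. For a
finite square matrix, $\sigma(B)=\nu(B)$ is the smallest singular value. Directly
from the definition,
\begin{equation}\label{eq:rules}
\sigma(B\oplus C)=\min\{\sigma(B),\sigma(C)\},\qquad
|\sigma(B+E)-\sigma(B)|\le\|E\|.
\end{equation}

\subsection{Finite and infinite block Toeplitz matrices}

As in~\cite{BBFGS}, $R_{N\times N}(\bT)$ stands for the rational $N\times N$
matrix functions without poles on $\bT$, and $GR_{N\times N}(\bT)$ for those
among them whose determinant has no zeros on $\bT$. Let
$A\in R_{N\times N}(\bT)$ have the Fourier coefficients $\hat A_k$. For a
nonempty set $J\subset\bZ$, consider
\[
T_J(A)=(\hat A_{j-k})_{j,k\in J}\quad\text{on}\quad\ell^2(J,\bC^N).
\]
The sets $\{0,\dots,n-1\}$ and $\{0,1,2,\dots\}$ give $T_n(A)$ and $T(A)$. The
operator $T_\bZ(A)$ is multiplication by $A$ on $L^2(\bT,\bC^N)$, written in the
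Fourier basis. Its norm is therefore $\|A\|_\infty=\max_{t\in\bT}\|A(t)\|$, and
for $A\in GR_{N\times N}(\bT)$ it has the inverse $T_\bZ(A^{-1})$.

The condition number is $\kappa(T_n(A))=\|T_n(A)\|\,\|T_n^{-1}(A)\|$ in the
spectral norm, with the value $\infty$ for a singular matrix. Suppose
$A\not\equiv0$. The norms $\|T_n(A)\|$ are nondecreasing, at most
$\|A\|_\infty$, and not all zero. If $d$ is the first nonzero one, then
\begin{equation}\label{eq:kappa}
\frac{d}{\sigma(T_n(A))}\le\kappa(T_n(A))\le
\frac{\|A\|_\infty}{\sigma(T_n(A))}\qquad(n\ge1),
\end{equation}
where all three terms are $\infty$ if $T_n(A)$ is singular.

\section{Theoretical results}\label{sec:main}

\subsection{Symbols that are nonsingular on the circle}\label{ssec:main}

\begin{lemma}\label{lm:comp}
Let $L$ be a bounded invertible operator on an orthogonal sum $U\oplus V$ of
nonzero Hilbert spaces, and let $P$ and $Q$ be the orthogonal projections onto
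$U$ and $V$. Then
\[
\|L\|^{-2}\,\sigma(PL|_U)\le\sigma(QL^{-1}|_V)\le\|L^{-1}\|^{2}\,\sigma(PL|_U).
\]
\end{lemma}

\begin{proof}
Take a unit vector $x\in U$, put $y=Lx/\|Lx\|$, and write $Qy=\lambda v$ with
$\lambda\ge0$ and a unit vector $v\in V$. Then $\langle y,v\rangle=\lambda$, so
$\|v-\lambda y\|^2=1-\lambda^2=\|Py\|^2$. Since $QL^{-1}y=0$, we get
\[
\|QL^{-1}v\|=\|QL^{-1}(v-\lambda y)\|\le\|L^{-1}\|\,\frac{\|PLx\|}{\|Lx\|}
\le\|L^{-1}\|^2\,\|PLx\|.
\]
Thus $\nu(QL^{-1}|_V)\le\|L^{-1}\|^2\,\nu(PL|_U)$. Together with the same bound
for $L^*$, this is the right inequality. The left one is the right one for
$L^{-1}$, with $U$ and $V$ interchanged.
\end{proof}

\begin{theorem}[{\cite[Theorem~3.1]{BBFGS}}]\label{th:main}
Let $A\in GR_{N\times N}(\bT)$. Then
$\limsup_{n\to\infty}\kappa(T_n(A))<\infty$ if and only if both $T(A)$ and
$T(\tilde A)$ are invertible. If one of them is not invertible, there are
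$c,\alpha>0$ such that
\[
\kappa(T_n(A))\ge c\e^{\alpha n}\quad\text{for all } n\ge1.
\]
\end{theorem}

\begin{proof}
Let $F_k$ be the Fourier coefficients of $A^{-1}$, and put
\[
a=\|A\|_\infty,\quad b=\|A^{-1}\|_\infty,\quad
\mu=\min\{\sigma(T(A)),\sigma(T(\tilde A))\},\quad
\eps_n=\sum_{|k|>n}\|F_k\|.
\]
The rational function $A^{-1}$ has no poles in some annulus
$\e^{-\alpha}\le|z|\le\e^{\alpha}$ with $\alpha>0$. Cauchy's estimates give
$\|F_k\|=O(\e^{-\alpha|k|})$, and hence $\eps_n\le C\e^{-\alpha n}$ for all
$n\ge1$ with some $C>0$.

Lemma~\ref{lm:comp} with $L=T_\bZ(A)$ shows that, for every nonempty proper
subset $J$ of $\bZ$,
\begin{equation}\label{eq:dual}
a^{-2}\sigma(T_{\bZ\setminus J}(A))\le\sigma(T_J(A^{-1}))\le
b^{2}\sigma(T_{\bZ\setminus J}(A)).
\end{equation}
We use this for the three sets $J_-=\{j<0\}$, $J_+=\{j\ge n\}$, and
$J_-\cup J_+$. The corresponding matrices $T_{\bZ\setminus J}(A)$ are $T(A)$,
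$T(\tilde A)$ (after the renumbering $j\mapsto n-1-j$), and $T_n(A)$.

An index in $J_-$ and an index in $J_+$ differ by more than $n$. Consequently,
\[
T_{J_-\cup J_+}(A^{-1})=\big(T_{J_-}(A^{-1})\oplus T_{J_+}(A^{-1})\big)+E_n,
\]
where the $k$th block diagonal of $E_n$ vanishes for $|k|\le n$ and contains only
the blocks $F_k$ and $0$ for $|k|>n$. Summing over the diagonals gives
$\|E_n\|\le\eps_n$. So \eqref{eq:rules}, combined with \eqref{eq:dual} for $J_-$
and $J_+$, yields
\[
a^{-2}\mu-\eps_n\le\sigma(T_{J_-\cup J_+}(A^{-1}))\le b^2\mu+\eps_n,
\]
and \eqref{eq:dual} for $J_-\cup J_+$ turns this into
\begin{equation}\label{eq:key}
b^{-2}(a^{-2}\mu-\eps_n)\le\sigma(T_n(A))\le a^2(b^2\mu+\eps_n)\qquad(n\ge1).
\end{equation}

It remains to insert \eqref{eq:key} in \eqref{eq:kappa}. If $T(A)$ and
$T(\tilde A)$ are invertible, then $\mu>0$ and
$\limsup_{n\to\infty}\kappa(T_n(A))\le a^3b^2/\mu$. Otherwise $\mu=0$, and
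$\kappa(T_n(A))\ge d\,\e^{\alpha n}/(a^2C)$ for all $n\ge1$.
\end{proof}

\begin{remark}
The proof admits every $\alpha>0$ for which $A^{-1}$ has no poles in
$\e^{-\alpha}\le|z|\le\e^{\alpha}$. For the scalar symbol $A(t)=t-\lambda$ with
$0<|\lambda|<1$, this means $\alpha<\log(1/|\lambda|)$. That threshold is the
true growth rate, because $T_n^{-1}(A)$ is the triangular Toeplitz matrix with
the diagonals $-\lambda^{-1},\dots,-\lambda^{-n}$.
\end{remark}

\begin{remark}
Rationality was used only to bound $\|E_n\|$. The two off-diagonal blocks that
make up $E_n$ do not change if a matrix trigonometric polynomial of degree at
most $n$ is subtracted from $A^{-1}$. Hence \eqref{eq:key} holds for every
continuous $A$ with $\det A\ne0$ on $\bT$, if $\eps_n$ is taken to be the
uniform distance from $A^{-1}$ to these polynomials. This distance tends to
zero. For such symbols the argument therefore also proves the stability theorem
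that is quoted in~\cite{BBFGS}.
\end{remark}

\subsection{Symbols that may be singular on the circle}\label{ssec:zeros}

Zeros and poles are counted with multiplicities. The proof of the next lemma
removes the zeros of a determinant one at a time by dividing a row, a standard
device in the theory of rational matrix functions; cf.~\cite{GF,LS}.

\begin{lemma}\label{lm:count}
Let $S$ be an $N\times N$ matrix polynomial such that $\det S\not\equiv0$ has $m$
zeros in the disk $|z|\le1$. Every linear space $X$ of $\bC^N$-valued polynomials
with $\dim X>m$ contains some $p\ne0$ for which $S^{-1}p$ has no poles in this
disk.
\end{lemma}

\begin{proof}
We use induction on $m$. For $m=0$ any $p\ne0$ will do. Let $m\ge1$ and
$\det S(z_0)=0$ with $|z_0|\le1$. Multiplying $S$ and $X$ from the left by the
same invertible constant matrix, we may assume that the first row of $S(z_0)$ is
zero. Put $D(z)=\diag(z-z_0,1,\dots,1)$. Then $D^{-1}S$ is a matrix polynomial
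whose determinant has $m-1$ zeros in the disk. The functions $D^{-1}p$, where
$p\in X$ and the first component of $p(z_0)$ is zero, form a space of
polynomials of dimension greater than $m-1$. Since
$(D^{-1}S)^{-1}D^{-1}p=S^{-1}p$, the induction hypothesis gives the claim.
\end{proof}

\begin{theorem}\label{th:zeros}
Let $A\in R_{N\times N}(\bT)$ and $\det A\not\equiv0$. Let $u$ be the number of
zeros of $\det A$ on $\bT$, and let $w$ be the number of its zeros minus the
number of its poles in $|z|<1$. If $w+u<0$ or $w>0$, then there are
$c,\gamma>0$ such that $\kappa(T_n(A))\ge c\e^{\gamma n}$ for all $n\ge1$.
\end{theorem}

\begin{proof}
Suppose $w+u<0$. Write $A=S/(q_-q_+)$, where $S$ is a matrix polynomial and
$q_-$, $q_+$ are scalar polynomials with all their zeros in $|z|<1$ and $|z|>1$,
respectively. Put $k=\deg q_-$. Then $\det S=(q_-q_+)^N\det A$ has $kN+w+u<kN$
zeros in $|z|\le1$, whereas the $\bC^N$-valued polynomials of degree less than
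$k$ form a space of dimension $kN$. By Lemma~\ref{lm:count}, there is such a
polynomial $p\ne0$ for which $x=q_+S^{-1}p$ has no poles in $|z|\le1$. The Taylor
coefficients of $x$ form a nonzero sequence $\xi=(\xi_j)_{j\ge0}$ with
$\|\xi_j\|=O(\e^{-\gamma j})$ for some $\gamma>0$.

The function $Ax=p/q_-$ is analytic for $|z|\ge1$ and vanishes at infinity. Its
Fourier coefficients with nonnegative indices are thus zero, which means that
$T(A)\xi=0$. We now truncate $\xi$, as in the proof of
\cite[Theorem~3.1]{BBFGS}. If $P_n$ is the projection onto the first $n$ block
coordinates, then
\[
\|T_n(A)P_n\xi\|=\|P_nT(A)(P_n\xi-\xi)\|\le\|A\|_\infty\|P_n\xi-\xi\|
=O(\e^{-\gamma n}).
\]
As $\|P_n\xi\|\to\|\xi\|>0$, we obtain $\sigma(T_n(A))=O(\e^{-\gamma n})$, and
\eqref{eq:kappa} gives the assertion.

Suppose $w>0$. A nonzero rational function has equally many zeros and poles on
the Riemann sphere. Hence the number of zeros minus the number of poles of
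$\det\tilde A(z)=\det A(1/z)$ in $|z|\le1$ is $-w<0$, and the first case applies
to $\tilde A$. Reversing the order of the block rows and block columns turns
$T_n(\tilde A)$ into $T_n(A)$, so the two matrices have the same condition
number.
\end{proof}

\begin{remark}
Theorems~3.8 and~3.9 of~\cite{BBFGS} are stated in terms of the Smith form
$A=G_+\diag(p_1/q,\dots,p_N/q)H_+$, in which $G_+$ and $H_+$ have constant nonzero
determinants. Let $\beta_j$ be the number of zeros of $p_j/q$ on $\bT$, and let
$\kappa_j$ be the number of its zeros minus the number of its poles in $|z|<1$.
Then $u=\sum_j\beta_j$ and $w=\sum_j\kappa_j$. The first of those theorems
assumes that all $\beta_j+\kappa_j$ are negative, which implies $w+u<0$. The
second assumes that the $\kappa_j$ are nonnegative and not all zero, which
implies $w>0$. Both are therefore special cases of Theorem~\ref{th:zeros}.
\end{remark}

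\section{Block Toeplitz band matrices}\label{sec:band}

A banded block Toeplitz matrix has a symbol $t^{-k}S(t)$, with an integer
$k\ge0$ and an $N\times N$ matrix polynomial $S$. Assume that
$\det S\not\equiv0$. In the terminology of~\cite{AB,BBFGS}, $S$ is of type
$(s,u,\ell)$ when $\det S$ has $s$ zeros inside, $u$ zeros on, and $\ell$ zeros
outside~$\bT$.

\begin{corollary}\label{cor:band}
Let $S$ be of type $(s,u,\ell)$ and let $A(t)=t^{-k}S(t)$.
\begin{itemize}
\item[\rm(a)] If $kN<s$ or $kN>s+u$, then $\kappa(T_n(A))$ grows at least
exponentially.
\item[\rm(b)] If $k=s=0$, then $\kappa(T_n(A))=O(n^u)$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (a) is Theorem~\ref{th:zeros} with $w=s-kN$. In part (b) we have
$S^{-1}(z)=\sum_{j\ge0}C_jz^j$ for $|z|<1$, and $T_n^{-1}(S)$ is the lower block
triangular Toeplitz matrix with the diagonals $C_0,\dots,C_{n-1}$. The poles of
$S^{-1}$ on $\bT$ have order at most $u$, so a partial fraction expansion gives
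$\|T_n^{-1}(S)\|\le\sum_{j<n}\|C_j\|=O(n^u)$.
\end{proof}

For $u=0$, part (a) is \cite[Theorem~4.1]{BBFGS}. Part (b) is the polynomial
bound in \cite[Theorem~4.2]{BBFGS}, with an explicit exponent. These are the two
criteria that are applied in~\cite{BBFGS} to the wave and Schr\"odinger
equations.

\section{Conclusions}\label{sec:end}

For $A\in GR_{N\times N}(\bT)$, the dichotomy between bounded and at least
exponentially growing condition numbers is contained in the single estimate
\eqref{eq:key}. If $\det A\not\equiv0$ has zeros on $\bT$, then
Theorem~\ref{th:zeros} gives only a sufficient condition for exponential growth,
and it says nothing when $-u\le w\le0$. This range includes the band matrices of
type $(2,2,1)$ with $k=1$ and $N=2$ that arise in~\cite{BBFGS}. The polynomial
growth observed numerically there is not proved by our arguments.

\end{document}
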